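# How Many Ridge Costs Does SNR Estimation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signal-to-noise ratio (SNR) of a linear system can be estimated by evaluating the optimal ridge regression cost at $n$ regularization parameters and fitting these values to their means. This paper determines how much information the fit loses and where the parameters should be placed. For any grid, the largest loss over all system matrices equals the squared error of a rational approximation problem. Over a prescribed SNR range, the best grid loses a fraction $(C+o(1))n^2q^{2n}$ of the Fisher information, with $C$ and $q<1$ given by elliptic integrals. No $n$ quadratic forms, even if tailored to the matrix, improve this worst-case loss by more than an asymptotic factor of four. We also give a closed-form grid. With it, seven costs yield more than 99% efficiency over a 24 dB range, for matrices of every size.

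## I. Introduction

Regularized receivers and variance-component methods need the ratio of two variances that are not observed separately. The data are

$$\mathbf y=\mathbf W\mathbf x+\mathbf n,$$

where $\mathbf W\in\mathbb R^{M\times K}$ is known and the entries of $\mathbf x$ and $\mathbf n$ have unknown variances $\sigma_x^2$ and $\sigma_n^2$. Put $\mathbf S=\mathbf W\mathbf W^T$ and $\lambda_{\rm o}=\sigma_n^2/\sigma_x^2=1/\mathrm{SNR}$.

In [1], Suliman, Alrashdi, Ballal and Al-Naffouri estimate the SNR from the optimal ridge cost

$$\Phi(\lambda)=\min_{\mathbf x}\big\{\|\mathbf y-\mathbf W\mathbf x\|^2+\lambda\|\mathbf x\|^2\big\}=\lambda\,\mathbf y^T(\mathbf S+\lambda\mathbf I)^{-1}\mathbf y .$$

Its mean is linear in the two variances, so they evaluate it at $n\ge2$ points and solve a least squares problem. They note that the fit should ideally be weighted, and they examine the choice of points by simulation.

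Other quadratic estimators are given in [2]–[4]. The maximum likelihood (ML) estimator is analyzed in high dimensions, including under misspecification, in [5]–[7]. The Gaussian likelihood depends on $\mathbf y$ only through the whole curve $\Phi$. These works do not quantify what finitely many preassigned values of that curve retain.

In this paper, we ask how close $n$ costs can come to the Cramér–Rao bound when the grid is fixed before $\mathbf W$ and $\mathbf y$ are seen. A fixed grid is useful because costs add over independent blocks. A receiver with a changing channel can therefore accumulate them and discard the data.

The closest mathematical results are Kantorovich-type bounds for wrongly weighted least squares [8] and the approximation of $1/(s+\lambda)$ through Zolotarev numbers [9], [10]. In particular, Moussa [10] proves that Zolotarev's construction minimizes the relative error among all separable approximations of that kernel of a given rank. Information about the SNR involves the double pole $1/(s+\lambda)^2$, which this theorem does not cover. The answer also changes: Zolotarev's grid turns out to be suboptimal by a factor of order at least $n^2$.

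Section II states the results and the algorithm. Section III contains the proofs, and Section IV evaluates the bounds.

*Notations.* Symmetric matrices carry the Frobenius inner product and norm. The symbol $^+$ denotes the pseudoinverse, and $\succeq$ the semidefinite order. A *grid* is a set $\Lambda=\{\lambda_1<\dots<\lambda_n\}\subset(0,\infty)$ with $n\ge2$. The Jacobi functions are sn, cn, dn and $\mathrm{cd}=\mathrm{cn}/\mathrm{dn}$.

## II. The Grid and the SNR Estimation Algorithm

We begin with the assumptions.

**Assumption 1.** $\mathbf W$ is any real matrix for which $\mathbf S$ is not a multiple of $\mathbf I$.

**Assumption 2.** $\lambda_{\rm o}$ lies in a known interval $[\alpha,\beta]\subset(0,\infty)$, with $\gamma=\beta/\alpha>1$.

**Assumption 3.** $\mathbf x$ and $\mathbf n$ are independent and have i.i.d. centered Gaussian entries.

**Remark 1** (On the Assumptions).

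- Assumption 1 is identifiability. For random $\mathbf W$, the results hold conditionally on $\mathbf W$.
- Assumption 3 fixes the information benchmark. Proposition 1 covers other distributions.

Write $\boldsymbol\sigma=(\sigma_x^2,\sigma_n^2)^T$ and $\boldsymbol\Sigma=\sigma_x^2\mathbf S+\sigma_n^2\mathbf I$. For symmetric $\mathbf A_1,\dots,\mathbf A_n$, the vector $\boldsymbol\phi=(\mathbf y^T\mathbf A_i\mathbf y)_i$ has mean $\boldsymbol\Xi\boldsymbol\sigma$ and covariance $\mathbf C$, where

$$[\boldsymbol\Xi]_{i,\cdot}=(\operatorname{Tr}\mathbf A_i\mathbf S,\ \operatorname{Tr}\mathbf A_i),\qquad [\mathbf C]_{ij}=2\operatorname{Tr}(\mathbf A_i\boldsymbol\Sigma\mathbf A_j\boldsymbol\Sigma).$$

We use these exact traces in place of the deterministic equivalents of [1]. The optimally weighted fit has inverse covariance $\mathbf G=\boldsymbol\Xi^T\mathbf C^+\boldsymbol\Xi$. Let $\mathbf J$ be the Fisher information of $\mathbf y$ about $\boldsymbol\sigma$. The *loss* of the fit is

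$$L(\mathbf W,\lambda_{\rm o})=\min\{\varepsilon\ge0:\ \mathbf G\succeq(1-\varepsilon)\mathbf J\}.$$

We write $L_\Lambda$ when the forms are the ridge costs, $\mathbf A_i=\lambda_i(\mathbf S+\lambda_i\mathbf I)^{-1}$. If $\mathbf g$ is the gradient of the SNR in $\boldsymbol\sigma$, the first-order variance of the SNR estimate is $V=\mathbf g^T\mathbf G^{-1}\mathbf g$. The Cramér–Rao bound is $V_{\rm CR}=\mathbf g^T\mathbf J^{-1}\mathbf g$.

Let $D(s)=\prod_i(s+\lambda_i)$, and define, over real polynomials $p$,

$$E(\Lambda,\lambda)=\min_{\deg p\le n-2}\ \sup_{s\ge0}\left|1-\frac{(s+\lambda)^2p(s)}{D(s)}\right|. \tag{1}$$

**Theorem 1.** *For every grid and every $\lambda_{\rm o}>0$,*

$$\sup_{\mathbf W}L_\Lambda(\mathbf W,\lambda_{\rm o})=\sup_{\mathbf W}\Big(1-\frac{V_{\rm CR}}{V}\Big)=E(\Lambda,\lambda_{\rm o})^2<1,$$

*where the suprema run over matrices of all sizes.*

We now optimize the grid. Set

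$$\varepsilon_n=\inf_{|\Lambda|=n}\ \sup_{\mathbf W}\ \sup_{\lambda_{\rm o}\in[\alpha,\beta]}L_\Lambda(\mathbf W,\lambda_{\rm o}).$$

Let $k'=\gamma^{-1/2}$ and $k=\sqrt{1-k'^2}$. Let $\mathcal K,\mathcal K'$ be the complete elliptic integrals of the first kind with moduli $k,k'$, and put

$$q=e^{-\pi\mathcal K'/\mathcal K},\qquad \Delta_n=\frac{2\pi(n-1)q^{n-1}}{(1+k')\mathcal K}.$$

**Theorem 2.** *(a) $\varepsilon_2=(\gamma-1)^2/(\gamma+1)^2$.*

*(b) For fixed $\gamma$, as $n\to\infty$,*

$$\boxed{\ \varepsilon_n=(1+o(1))\Big(\frac{8\pi}{k\mathcal K}\Big)^2n^2q^{2n-1}.\ } \tag{2}$$

*(c) If $n\ge\mathcal K+1$, the grid*

$$\lambda_i=\beta\,\mathrm{dn}^2\Big(\frac{n-i}{n-1}\,\mathcal K,\ k\Big),\qquad i=1,\dots,n, \tag{3}$$

*has $L_\Lambda\le161\,\Delta_n^2$ for every $\mathbf W$ and every $\lambda_{\rm o}\in[\alpha,\beta]$.*

The next theorem allows arbitrary quadratic forms, chosen after seeing $\mathbf W$.

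**Theorem 3.** *Let $\tilde\varepsilon_n=\sup_{\mathbf W}\inf_{\mathbf A_1,\dots,\mathbf A_n}\sup_{\lambda_{\rm o}\in[\alpha,\beta]}L$. Then*

$$\Delta_n^2\le\tilde\varepsilon_n\le\varepsilon_n\quad(n\ge2),\qquad \liminf_{n\to\infty}\tilde\varepsilon_n/\varepsilon_n\ge\tfrac14 .$$

The three theorems are proved in Section III.

**Remark 2** (On Theorems 1–3).

- By (2), the number of costs needed for worst-case loss $\varepsilon\to0$ is
$$\frac{\log(1/\varepsilon)+2\log\log(1/\varepsilon)}{2\log(1/q)}+O(1).$$
- For $n\ge\mathcal K+1$, the grid (3) is within the absolute factor 161 of the best quadratic forms in the worst case.
- The correlated Gaussian matrices $\boldsymbol\Psi^{1/2}\overline{\mathbf W}$ of [1] come arbitrarily close to the worst case in Theorem 1. Taking $\boldsymbol\Psi=\mathbf S_0/K$ and $K\to\infty$ gives $\mathbf S\to\mathbf S_0$. The loss is continuous at the nearly extremal $\mathbf S_0$ constructed below, since $\mathbf C$ and $\mathbf J$ are invertible there.

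The optimal weights depend on $\lambda_{\rm o}$. The usual two-step device [11] estimates them from the same $n$ costs. Let $\mathbf C_\lambda$ denote $\mathbf C$ at $\boldsymbol\sigma=(1,\lambda)^T$, and put

$$\hat{\boldsymbol\sigma}(\lambda)=(\boldsymbol\Xi^T\mathbf C_\lambda^+\boldsymbol\Xi)^{-1}\boldsymbol\Xi^T\mathbf C_\lambda^+\boldsymbol\phi .$$

**Algorithm 1** (SNR estimation from a fixed grid).

1. Compute $\boldsymbol\phi=(\Phi(\lambda_i))_i$, for instance on the grid (3).
2. Let $\hat\lambda$ be the noise-to-signal ratio of $\hat{\boldsymbol\sigma}(\sqrt{\alpha\beta})$, clipped to $[\alpha,\beta]$.
3. Output the signal-to-noise ratio of $\hat{\boldsymbol\sigma}(\hat\lambda)$.

**Proposition 1.** *Fix $\boldsymbol\sigma$ and a grid with $E^2\le\varepsilon<1$ on $[\alpha,\beta]$. Consider matrices along which $\mathbf J^{-1}\to\mathbf 0$. Replace Assumption 3 by independent centered entries with kurtosis at most $\kappa_4$, where $\kappa_4\ge3$. Then*

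$$\widehat{\mathrm{SNR}}-\mathrm{SNR}=Y_0+Y_1+o_P(\sqrt{V_{\rm CR}}),\qquad \mathbb E Y_1^2\le\frac{\kappa_4-1}{2}\,\frac{\varepsilon}{1-\varepsilon}\,V_{\rm CR}.$$

*Here $Y_0$ is $\mathbf g^T\mathbf J^{-1}$ times the Gaussian score, that is, the linearized ML error. For Gaussian entries, $\operatorname{Var}(Y_0+Y_1)=V\le V_{\rm CR}/(1-\varepsilon)$.*

## III. Proofs

### A. Proof of Theorems 1 and 2(a)

By scaling, take $\sigma_x^2=1$, and write $\lambda=\lambda_{\rm o}$. Define

$$\mathbf T_{\mathbf u}=\boldsymbol\Sigma^{-1}(u_1\mathbf S+u_2\mathbf I),\qquad \mathcal T=\{\mathbf T_{\mathbf u}:\mathbf u\in\mathbb R^2\},\qquad \mathcal V=\operatorname{span}\{\boldsymbol\Sigma^{1/2}\mathbf A_i\boldsymbol\Sigma^{1/2}\}.$$

The generators of $\mathcal V$ have Gram matrix $\mathbf C/2$, and their inner products with $\mathbf T_{\mathbf u}$ form the vector $\boldsymbol\Xi\mathbf u$. Hence $2\mathbf u^T\mathbf G\mathbf u=\|\operatorname{proj}_{\mathcal V}\mathbf T_{\mathbf u}\|^2$. Also $2\mathbf u^T\mathbf J\mathbf u=\|\mathbf T_{\mathbf u}\|^2$. Therefore

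$$L=\max_{\mathbf 0\ne\mathbf T\in\mathcal T}\operatorname{dist}(\mathbf T,\mathcal V)^2/\|\mathbf T\|^2. \tag{4}$$

*Upper bound.* For ridge costs, $\mathcal V$ consists of the matrices $(\mathbf S+\lambda\mathbf I)f(\mathbf S)$, where $fD$ is a polynomial of degree less than $n$. Let $\Omega$ be the space of functions $\omega=(s+\lambda)^2p/D$ in (1). Choosing $f=(u_1s+u_2)p/D$ shows that $\omega(\mathbf S)\mathbf T_{\mathbf u}\in\mathcal V$. Thus $1-V_{\rm CR}/V\le L_\Lambda\le E^2$. Moreover $E<1$, because $\Omega$ contains a function that is positive on $[0,\infty]$.

*Lower bound.* The space $\Omega$ has dimension $n-1$, its nonzero elements have at most $n-2$ zeros in $[0,\infty]$, and $1\notin\Omega$. The characterization of best approximation from such a space [12, Ch. 3] gives $n$ points $s_l$ and positive probability weights $\nu_l$ with two properties. The optimal error has modulus $E$ at each $s_l$, and it is $\nu$-orthogonal to $\Omega$. Consequently

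$$\min_{\omega\in\Omega}\sum_l\nu_l\,(1-\omega(s_l))^2=E^2. \tag{5}$$

The left side is continuous in the distinct points and positive weights. At an arbitrarily small cost in (5), we may thus assume that $0<s_l<\infty$ and $\nu_l\propto N_ls_l^2/(s_l+\lambda)^2$ with positive integers $N_l$.

Let $\mathbf S$ have eigenvalues $s_l$ with multiplicities $N_l$, and eigenvalue $0$ with multiplicity $N_0$. For $\mathbf T=\boldsymbol\Sigma^{-1}\mathbf S$,

$$\operatorname{dist}(\mathbf T,\mathcal V)^2=\min_f\Big\{N_0\lambda^2f(0)^2+\sum_{l=1}^nN_l\Big(\frac{s_l}{s_l+\lambda}-(s_l+\lambda)f(s_l)\Big)^2\Big\}.$$

The sum is coercive in $f$. As $N_0\to\infty$, the minimum therefore tends to the minimum under $f(0)=0$, that is, over $f=sp/D$. So $1-[\mathbf G]_{11}/[\mathbf J]_{11}$ tends to the left side of (5).

In this limit $[\mathbf J]_{22}\to\infty$ while the other entries of $\mathbf J$ are fixed, so $V_{\rm CR}\to g_1^2/[\mathbf J]_{11}$. Since $V\ge g_1^2/[\mathbf G]_{11}$ by Cauchy–Schwarz, Theorem 1 follows.

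*Two costs.* For $n=2$, we have $E=(\rho-1)/(\rho+1)$, where $\rho$ is the ratio of the maximum to the minimum of $(s+\lambda)^2/D(s)$ on $[0,\infty]$. The values at $0$ and $\infty$ have ratio $\lambda^2/(\lambda_1\lambda_2)$. Hence $\rho\ge\gamma$ at $\lambda=\alpha$ or at $\lambda=\beta$. For $\Lambda=\{\alpha,\beta\}$, we have $\rho\le(\lambda/\alpha)(\beta/\lambda)=\gamma$ throughout. ∎

### B. Reduction to a Blaschke product

Put $\mu_i=\sqrt{\lambda_i}$ and

$$Q(z)=\prod_i(\mu_i+z),\qquad b(z)=Q(-z)/Q(z).$$

Given $\lambda$, the variable $v=(z-\sqrt\lambda)/(z+\sqrt\lambda)$ maps $\operatorname{Re}z>0$ onto the unit disk. Write $b=b_0+b_1v+O(v^2)$, so that

$$b_0(\lambda)=b(\sqrt\lambda),\qquad b_1(\lambda)=2\sqrt\lambda\,b'(\sqrt\lambda)=4\,\frac{db_0}{d\log\lambda}.$$

Let $v_j$ be the value of $v$ at $z=\mu_j$.

**Lemma 1.** *With $E=E(\Lambda,\lambda)$, and for every $j$,*

$$E\le2|b_0|+\frac{2|b_1|}{1-|v_j|}, \tag{6}$$

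$$\max(|b_0|,|b_1|)\le E,\qquad 2|b_1|\le E+22E^{3/2}. \tag{7}$$

*Proof.* Substitute $s=-z^2$. Then $D=Q(z)Q(-z)$, and $s\in[0,\infty]$ corresponds to $|v|=1$, where $|b|=1$.

Let $h=b_0+b_1v/(1-v_jv)$. Its only possible pole is at $z=-\mu_j$, and $b-h=O(v^2)$. Hence $b-h=(z-\sqrt\lambda)^2F(z)/Q(z)$ for a real polynomial $F$ of degree at most $n-2$. On the circle, $|b-h|^2$ therefore belongs to $\Omega$.

Put $\tau=|b_0|+|b_1|/(1-|v_j|)$, so that $|h|\le\tau$. If $\tau<1$, then $|b-h|^2/(1+\tau^2)$ is within $2\tau$ of $1$. If $\tau\ge1$, (6) is trivial.

For (7), let $R=1-\omega$ be the optimal error in (1). The function

$$Rb=b-(\lambda-z^2)^2p(-z^2)/Q(z)^2$$

is analytic in the closed $v$-disk, is bounded by $E$, and equals $b_0+b_1v+O(v^2)$. This gives the first inequality, and also the second when $E>1/100$.

Suppose $E\le1/100$, and put $U=b/v$. On $|v|=\sqrt E$,

$$|b|\le E+E^{3/2}+\frac{E}{1-\sqrt E}\le3E,\qquad |U|\le3\sqrt E,\qquad |RU|\le\sqrt E .$$

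Let $\langle\cdot\rangle$ denote the mean over $|v|=1$. Moving the contour to $|v|=\sqrt E$ gives

$$|\langle U^l\rangle|\le(3\sqrt E)^l,\qquad |\langle RU^l\rangle|\le\sqrt E\,(3\sqrt E)^{l-1}\qquad(l\ge1).$$

Also $\langle RU\rangle=b_1$. For $0<t<1$, the Poisson kernels $\mathcal P_\pm=1+2\operatorname{Re}\sum_{l\ge1}(\pm tU)^l$ are nonnegative on the circle. Thus $|\langle R(\mathcal P_+-\mathcal P_-)\rangle|\le E\langle\mathcal P_++\mathcal P_-\rangle$. Since $R$ is real there, letting $t\to1$ yields

$$2|b_1|\le E+2(E+\sqrt E)\frac{9E}{1-9E}\le E+22E^{3/2}.\qquad∎$$

### C. Two lower bounds

At a grid point, $b_1(\lambda_j)=(-1)^j\prod_{i\ne j}|\mu_i-\mu_j|/(\mu_i+\mu_j)$. Define

$$\delta(\Lambda)=\min_j|b_1(\lambda_j)|.$$

Since $b(\mathrm it)=\exp(-2\mathrm i\sum_i\arctan(t/\mu_i))$, there are points $0=s_0<s_1<\dots<s_n=\infty$ with $b(\mathrm i\sqrt{s_l})=(-1)^l$. The function $X=(1-b)/(1+b)$ is odd and has positive real part for $\operatorname{Re}z>0$. Its zeros and poles are simple, and lie at $\pm\mathrm i\sqrt{s_l}$ for even and odd $l$ respectively. Hence

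$$X=cz\prod_{l=1}^{n-1}(z^2+s_l)^{(-1)^l}. \tag{8}$$

Positivity of the real part makes the residues of $X$ and $1/X$ positive. This gives Foster's expansions [13]:

$$X=\sum_{l\text{ odd}}\frac{a_lz}{1+z^2/s_l},\qquad \frac1X=\frac{a_0}{z}+\sum_{l\ge2\text{ even}}\frac{a_lz}{1+z^2/s_l}, \tag{9}$$

where $l\le n$, $a_l>0$ and $1/s_n=0$.

We use two classical facts about the strictly totally positive kernel $(x+y)^{-2}=\int_0^\infty te^{-tx}e^{-ty}dt$, for $x>0$ and $y\ge0$ [14]. Its square matrices on ordered distinct nodes have inverses with checkerboard signs. Integration against it does not increase the number of sign changes.

**Lemma 2.** *For every $n$-point grid $\Lambda\subset[\alpha,\beta]$, we have $\tilde\varepsilon_n\ge\delta(\Lambda)^2$.*

*Proof.* Let $\mathbf P$ be the $n\times n$ matrix with entries $a_l(1+\lambda_j/s_l)^{-2}$, $1\le j,l\le n$, with each row normalized to sum to one. Differentiate $zX$ and $z/X$ in (9) with respect to $\lambda=z^2$. At $z=\mu_j$ we have $X=1$ and $X'=-2b'$. So the odd and even unnormalized sums in row $j$ are $(1-b_1(\lambda_j))/(2\mu_j)$ and $(1+b_1(\lambda_j))/(2\mu_j)$. Therefore

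$$\sum_l(-1)^l[\mathbf P]_{jl}=b_1(\lambda_j).$$

Up to positive diagonal scalings, $\mathbf P$ has entries $(1/\lambda_j+1/s_l)^{-2}$, so $\mathbf P^{-1}$ has checkerboard signs. Inverting the last display gives $\sum_j|[\mathbf P^{-1}]_{lj}|\,|b_1(\lambda_j)|=1$ for each $l$. Thus $\|\mathbf P^{-1}\|_{\infty\to\infty}\le1/\delta(\Lambda)$.

Fix $0<\delta'<\delta(\Lambda)$. By continuity, we may make $s_n$ finite and make the $a_l$ proportional to positive integers $N_l$, while keeping

$$\|\mathbf P\mathbf h\|_\infty\ge\delta'\|\mathbf h\|_\infty\qquad(\mathbf h\in\mathbb R^n). \tag{10}$$

Let $\mathbf S$ have eigenvalues $0,s_1,\dots,s_n$, with multiplicities $N_0,\dots,N_n$ and eigenprojectors $\boldsymbol\Pi_0,\dots,\boldsymbol\Pi_n$. Given any $\mathbf A_1,\dots,\mathbf A_n$, a dimension count gives a nonzero

$$\mathbf H=h_0\boldsymbol\Pi_0+\sum_{l=1}^ns_lh_l\boldsymbol\Pi_l\quad\text{with}\quad\operatorname{Tr}(\mathbf A_i\mathbf H)=0\text{ for all }i.$$

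Let $\mathbf h=(h_1,\dots,h_n)^T$. Choose $j$ attaining the maximum on the left of (10), and take $\lambda_{\rm o}=\lambda_j$. The matrix $\mathbf B=\boldsymbol\Sigma^{-1}\mathbf H$ is orthogonal to $\mathcal V$, so (4) gives $L\ge\|\operatorname{proj}_{\mathcal T}\mathbf B\|^2/\|\mathbf B\|^2$.

The matrix $\boldsymbol\Sigma^{-1}$ differs from $\boldsymbol\Pi_0/\lambda_j$ by a matrix whose norm does not depend on $N_0$. Hence the projector onto $\mathcal T$ is within $O(N_0^{-1/2})$, in operator norm, of the projector onto the span of the orthogonal pair $\boldsymbol\Pi_0,\ \boldsymbol\Sigma^{-1}\mathbf S$. With $t_j=\|\boldsymbol\Sigma^{-1}\mathbf S\|^2$,

$$L\ge\frac{N_0h_0^2/\lambda_j^2+t_j[\mathbf P\mathbf h]_j^2}{N_0h_0^2/\lambda_j^2+t_j\sum_l[\mathbf P]_{jl}h_l^2}-O(N_0^{-1/2})\ge\delta'^2-O(N_0^{-1/2}).$$

The error term does not depend on the $\mathbf A_i$. Let $N_0\to\infty$ and then $\delta'\to\delta(\Lambda)$. ∎

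The next proof adapts the perfect-spline comparison from the theory of $n$-widths [15].

**Lemma 3.** *For every $n$-point grid $\Lambda^*\subset[\alpha,\beta]$,*

$$2\delta(\Lambda^*)(1-\varepsilon_n)\le\varepsilon_n^{1/2}+22\,\varepsilon_n^{3/4}.$$

*Proof.* For any $n$-point grid $\Lambda$, let $\chi=(-1)^l$ on $(s_l,s_{l+1})$. Logarithmic differentiation of (8) at $z=\sqrt\lambda$ gives

$$\varrho(\lambda):=-\frac{b_1}{1-b_0^2}=\frac{zX'}{X}=1+2\sum_{l=1}^{n-1}\frac{(-1)^l\lambda}{s_l+\lambda}=\int_0^\infty\frac{\lambda\,\chi(s)}{(s+\lambda)^2}\,ds .$$

Define $\chi^*$ and $\varrho^*$ from $\Lambda^*$ in the same way. Suppose that $|\varrho|<\delta(\Lambda^*)$ on $\Lambda^*$. Then both $\varrho^*+\varrho$ and $\varrho^*-\varrho$ alternate in sign on $\Lambda^*$. Thus both $\chi^*+\chi$ and $\chi^*-\chi$ have at least $n-1$ sign changes.

Each of these two functions is everywhere zero or of the sign of $\chi^*$. So neither can vanish throughout one of the $n$ intervals on which $\chi^*$ is constant. It follows that $\chi$ changes sign inside all $n$ intervals. This is impossible, because $\chi$ has $n-1$ sign changes.

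Hence $|b_1|\ge\delta(\Lambda^*)(1-b_0^2)$ somewhere in $[\alpha,\beta]$. Apply (7) and Theorem 1, and let $\Lambda$ run through a minimizing sequence. ∎

### D. The closed-form grid

For $0<p<1$, let $k_p$ and $\mathcal K_p$ be the modulus and quarter period belonging to the nome $p$. Jacobi's product [16, Chs. 20, 22] reads

$$Z_p(u):=\sqrt{k_p}\,\mathrm{sn}\Big(\frac{2\mathcal K_pu}{\pi},k_p\Big)=2p^{1/4}\sin u\prod_{l\ge1}\frac{|1-p^{2l}e^{2\mathrm iu}|^2}{|1-p^{2l-1}e^{2\mathrm iu}|^2}.$$

Multiplying over roots of unity, and differentiating at zero, give respectively

$$\prod_{j=0}^{N-1}Z_p\Big(u+\frac{j\pi}{N}\Big)=Z_{p^N}(Nu),\qquad 2p^{1/4}\le Z_p'(0)\le\frac{2p^{1/4}}{(1-p)^2}. \tag{11}$$

The case $N=2$ says that $Z_{p^2}(u)=k_p\,(\mathrm{sn}\cdot\mathrm{cd})(\mathcal K_pu/\pi)$. Also, $Z_p$ is concave on $[0,\pi]$, and $|Z_p'|\le Z_p'(0)$.

Parametrize $[\sqrt\alpha,\sqrt\beta]$ by $z(u)=\sqrt\beta\,\mathrm{dn}(\mathcal Ku/\pi,k)$, $0\le u\le\pi$. Then

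$$w(u):=-\frac{d\log z^2}{du}=\frac{2k\mathcal K}{\pi}Z_{q^2}(u),\qquad |b_1|=\frac4w\Big|\frac{db}{du}\Big|. \tag{12}$$

Endpoint values are understood as limits. The addition formula for dn gives

$$\frac{z(u')-z(u)}{z(u')+z(u)}=Z_{q^2}\Big(\frac{u+u'}2\Big)Z_{q^2}\Big(\frac{u-u'}2\Big). \tag{13}$$

Let $m=n-1$. The grid (3) corresponds to $u'=j\pi/m$, $0\le j\le m$. The shifts $\pm u'/2$ cover every multiple of $\pi/(2m)$ modulo $\pi$, with $0$ and $\pi/2$ covered twice. By (11) and (13),

$$b=\pm Z_{q^4}(u)\,Z_{q^{4m}}(mu).$$

Let $\kappa=k_{q^2}$, so that $\sqrt\kappa=k/(1+k')$ by Landen's transformation. With $t=\mathrm{sn}^2(\mathcal K_{q^2}u/\pi,\kappa)$, the duplication formula for sn gives

$$\frac{Z_{q^4}(u)}{Z_{q^2}(u)}=\frac{\sqrt\kappa}{2}\cdot\frac{1-\kappa^2t^2}{1-\kappa^2t}\in\Big[\frac{\sqrt\kappa}2,\sqrt\kappa\Big]. \tag{14}$$

Put $d=Z'_{q^{4m}}(0)$. At the interior grid points, $|db/du|/Z_{q^4}$ equals $md$. At the endpoints it tends to $2md$. So (11), (12) and (14) give $\delta(\Lambda)\ge\Delta_n$. Lemma 2 now proves the first claim of Theorem 3, since $\tilde\varepsilon_n\le\varepsilon_n$ is immediate.

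For $0\le u\le\pi/2$, we have $0\le uZ_{q^4}'(u)\le Z_{q^4}(u)$ and $|Z_{q^{4m}}(mu)|\le mdu$. Hence $|db/du|\le2md\,Z_{q^4}(u)$ there, and by symmetry on $[0,\pi]$. Thus

$$|b_1|\le4\Delta_n(1-q^{4m})^{-2}\quad\text{on }[\alpha,\beta].$$

Suppose $m\ge\mathcal K$. Then $q^{4m}\le e^{-2\pi^2}$. Since $w\le2\mathcal K/\pi$, each $\lambda\in[\alpha,\beta]$ has a grid point with $|\log(\lambda/\lambda_j)|\le1$. It follows that $|v_j|\le1/4$ and $|b_0|\le\frac14\max|b_1|$. Now (6) gives $E\le\frac{38}{3}\Delta_n(1-e^{-2\pi^2})^{-2}$, so $E^2\le161\Delta_n^2$. This proves Theorem 2(c). ∎

For comparison, Zolotarev's grid has $u'=(2j-1)\pi/(2n)$, and the same computation gives $b=\pm Z_{q^{4n}}(nu+\pi/2)$. Then $|b_1(\beta)|\sim8n^2q^n/w'(0)$. By (7), its worst-case loss is at least of order $n^4q^{2n}$.

### E. The sharp constant

By Jacobi's product, the geometric mean of $w$ on $[0,\pi]$ is $\Gamma=2k\mathcal K\sqrt q/\pi$. We construct grids for which $b$ has envelope nearly proportional to $w$. The construction is an annulus version of the Bernstein–Szegő method [17].

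**Lemma 4.** *Fix $0<\eta<1$. For large $n$, there are $n$-point grids $\Lambda_1,\Lambda_2\subset[\alpha,\beta]$ with*

$$\delta(\Lambda_1)\ge(1-\eta-o(1))\frac{8nq^n}{\Gamma},\qquad \sup_{\lambda\in[\alpha,\beta]}E(\Lambda_2,\lambda)\le(1+\eta+o(1))\frac{16nq^n}{\Gamma}.$$

*Proof.* For $r\in\{1,2\}$ and finitely many real coefficients $c_l$, set

$$g(\zeta)=(1-\zeta^{-2})^re^{\psi(\zeta)},\qquad \psi(\zeta)=-r\log(1-q^4\zeta^2)+\sum_{l\ge1}c_l(\zeta^{-l}-q^{2l}\zeta^l).$$

This function is analytic on $q\le|\zeta|\le1/q$. On $|\zeta|=1/q$ it has modulus one and winding number zero.

*Choice of envelope.* For $u\in[0,\pi]$, put $a(u)=|g(e^{\mathrm iu})|=(2\sin u)^re^{\operatorname{Re}\psi}$. By varying the $c_l$, the function $\operatorname{Re}\psi(e^{\mathrm iu})$ approximates uniformly any continuous function of mean zero on $[0,\pi]$. Also, $2\sin u$ has geometric mean one, and $w/\sin u$ is positive and continuous. We can therefore fix the $c_l$, independently of $n$, so that

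$$a\ge(1-\eta)w/\Gamma\quad(r=1),\qquad a\le(1+\eta)w/\Gamma\quad(r=2). \tag{15}$$

For $r=1$, approximate $w/\Gamma$ in relative error. For $r=2$, approximate $\min(1,\tau^{-1}\sin u)\,w/\Gamma$, rescaled to have geometric mean one. The rescaling factor tends to one as $\tau\to0$.

*Construction of the grid.* The standard mapping properties of dn show that $\zeta=e^{\mathrm iu}\mapsto z(u)$ takes the annulus $q<|\zeta|<1/q$ onto $\operatorname{Re}z>0$, identifying only $\zeta$ and $1/\zeta$. It takes the outer circle bijectively onto the extended imaginary axis. Hence

$$f=q^n\big(\zeta^ng(\zeta)+\zeta^{-n}g(1/\zeta)\big)$$

is an analytic function of $z$ in the half-plane, continuous on its boundary. There $|f|=1+O(q^{2n})$, and the winding number is $n$ for large $n$. So $f$ has exactly $n$ zeros.

For $u\in[0,\pi]$,

$$f=2q^na(u)\cos\Theta(u),\qquad \Theta(u)=(n-r)u+\frac{r\pi}2+\operatorname{Im}\psi(e^{\mathrm iu}).$$

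Here $\Theta'=n+O(1)$, and $\operatorname{Im}\psi$ vanishes at $u=0,\pi$. For either $r$, $f$ vanishes at both endpoints and at $n-2$ interior points. These are therefore all its zeros, and they are simple in $z$. Their squares form the grid $\Lambda_r$.

Let $b$ be the Blaschke product of $\Lambda_r$. The quotient $b/f$ is analytic, has no zeros, is real on the positive axis, and has boundary modulus $1+O(q^{2n})$. The maximum principle and interior estimates give $b/f=\pm1+O(q^{2n})$ and $(b/f)'=O(q^{2n})$ on $[\sqrt\alpha,\sqrt\beta]$. By (12), uniformly on that interval,

$$b_0=O(q^n),\qquad |b_1|=(1+o(1))\,8q^n\,\frac{|a\Theta'\sin\Theta-a'\cos\Theta|}{w}+O(q^{3n}). \tag{16}$$

*The case $r=1$.* At interior grid points, the fraction in (16) equals $a\Theta'/w$. At the endpoints, it tends to twice the limit of $a\Theta'/w$. Now (15) gives the first claim.

*The case $r=2$.* Here $a$ has double zeros at the endpoints, so $a'/w$ is bounded. Thus $|b_1|\le(1+\eta+o(1))\,8nq^n/\Gamma$. The grid spacing tends to zero, so $\min_j|v_j|\to0$ uniformly. Now (6) gives the second claim. ∎

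The grid $\Lambda_2$ bounds $\varepsilon_n$ from above, and in particular shows that $\varepsilon_n\to0$. Lemma 3 with $\Lambda^*=\Lambda_1$ bounds $\varepsilon_n$ from below. Letting $\eta\to0$ gives $\sqrt{\varepsilon_n}\sim16nq^n/\Gamma$, which is (2). Lemma 2 with $\Lambda_1$ gives $\sqrt{\tilde\varepsilon_n}\ge(1-o(1))\,8nq^n/\Gamma$. This completes Theorems 2 and 3. ∎

### F. Proof of Proposition 1

Throughout, $\mathbf C$, $\mathbf G$ and $\mathbf J$ keep their Gaussian definitions. For independent standardized $\xi_i$ and symmetric $\mathbf B$,

$$\operatorname{Var}(\boldsymbol\xi^T\mathbf B\boldsymbol\xi)=2\|\mathbf B\|^2+\sum_i(\mathbb E\xi_i^4-3)[\mathbf B]_{ii}^2\le(\kappa_4-1)\|\mathbf B\|^2. \tag{17}$$

So every quadratic form in $\mathbf y$ has at most $(\kappa_4-1)/2$ times its Gaussian variance.

Let $t=\max(\lambda/\lambda_{\rm o},\lambda_{\rm o}/\lambda)$. Since the $\mathbf A_i$ are functions of $\mathbf S$, we have $t^2\mathbf C_{\lambda_{\rm o}}\succeq\mathbf C_\lambda\succeq t^{-2}\mathbf C_{\lambda_{\rm o}}$. These matrices share a range, which contains $\boldsymbol\phi$ and the columns of $\boldsymbol\Xi$. Working on that range, put

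$$\mathbf e=\mathbf C^{-1/2}(\boldsymbol\phi-\boldsymbol\Xi\boldsymbol\sigma),\qquad \mathbf U=\mathbf C^{-1/2}\boldsymbol\Xi\mathbf G^{-1/2},\qquad \mathbf N=\mathbf C_{\lambda_{\rm o}}^{1/2}\mathbf C_\lambda^{-1}\mathbf C_{\lambda_{\rm o}}^{1/2}.$$

Then $\mathbf e=O_P(1)$ by (17), $\mathbf U^T\mathbf U=\mathbf I$, and the spectrum of $\mathbf N$ lies in $[t^{-2},t^2]$. Moreover,

$$\mathbf G^{1/2}(\hat{\boldsymbol\sigma}(\lambda)-\boldsymbol\sigma)=(\mathbf U^T\mathbf N\mathbf U)^{-1}\mathbf U^T\mathbf N\mathbf e .$$

Theorem 1 gives $\mathbf G^{-1}\to\mathbf 0$, so the pilot estimate is consistent. In the final fit, $t\to1$ in probability, and the right side is $\mathbf U^T\mathbf e+o_P(1)$.

The SNR error is exactly $(\sigma_n^2/\hat\sigma_n^2)\,\mathbf g^T(\hat{\boldsymbol\sigma}-\boldsymbol\sigma)$. It therefore equals $Y+o_P(\sqrt{V_{\rm CR}})$, where $Y=\mathbf g^T\mathbf G^{-1/2}\mathbf U^T\mathbf e$.

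Under the Gaussian law, $Y$ has variance $V$ and has covariance $\mathbf g$ with the score. Hence the centered quadratic form $Y_1=Y-Y_0$ has Gaussian variance $V-V_{\rm CR}\le\varepsilon V_{\rm CR}/(1-\varepsilon)$. Apply (17). ∎

## IV. Numerical Results

We evaluate the formulas on the range simulated in [1], from $-4$ to $20$ dB. Here $\gamma=10^{2.4}$, $\mathcal K\approx4.1525$ and $q\approx0.3044$. The two middle columns are rigorous bounds on the worst-case loss. The last column is only the leading asymptotic term.

| $n$ | Lower bound, any $n$ quadratic forms | Upper bound, grid (3) | Leading term of (2) |
|---|---|---|---|
| 4 | $1.4\times10^{-2}$ | not covered | $1.4\times10^{-1}$ |
| 6 | $3.4\times10^{-4}$ | $5.6\times10^{-2}$ | $2.7\times10^{-3}$ |
| 7 | $4.6\times10^{-5}$ | $7.5\times10^{-3}$ | $3.5\times10^{-4}$ |
| 8 | $5.8\times10^{-6}$ | $9.4\times10^{-4}$ | $4.2\times10^{-5}$ |
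| 10 | $8.2\times10^{-8}$ | $1.4\times10^{-5}$ | $5.6\times10^{-7}$ |

The best pair of costs has a worst-case efficiency of only 1.6%. No four quadratic forms can guarantee 99%. Seven ridge costs do, with $1/\lambda_i$ at approximately

$$-4,\quad-2.1,\quad2.5,\quad8,\quad13.5,\quad18.1,\quad20\ \text{dB}.$$

For large $n$, each additional cost divides the optimal loss by about $q^{-2}\approx10.8$.

## V. Conclusions

We determined the worst-case information loss of the weighted ridge-cost SNR estimator for every grid, and its minimax value with the sharp asymptotic constant. The number of costs required depends on the SNR range and the target efficiency, but not on the dimensions or the correlation of the system. Arbitrary quadratic forms can improve the worst-case loss by at most an asymptotic factor of four. We have not determined whether any of that factor can be gained.

## References

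[1] M. A. Suliman, A. M. Alrashdi, T. Ballal and T. Y. Al-Naffouri, "SNR estimation in linear systems with Gaussian matrices," arXiv:1708.01466, 2017.

[2] C. R. Rao, "Estimation of variance and covariance components—MINQUE theory," *J. Multivariate Anal.*, vol. 1, 1971.

[3] L. H. Dicker, "Variance estimation in high-dimensional linear models," *Biometrika*, vol. 101, 2014.

[4] L. Janson, R. F. Barber and E. Candès, "EigenPrism: inference for high dimensional signal-to-noise ratios," *J. R. Stat. Soc. B*, vol. 79, 2017.

[5] J. Jiang, C. Li, D. Paul, C. Yang and H. Zhao, "On high-dimensional misspecified mixed model analysis in genome-wide association study," *Ann. Statist.*, vol. 44, 2016.

[6] L. H. Dicker and M. A. Erdogdu, "Flexible results for quadratic forms with applications to variance components estimation," *Ann. Statist.*, vol. 45, 2017.

[7] X. Hu and X. Li, "Misspecification analysis of high-dimensional random effects models for estimation of signal-to-noise ratios," arXiv:2202.06400.

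[8] P. Bloomfield and G. S. Watson, "The inefficiency of least squares," *Biometrika*, vol. 62, 1975.

[9] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," arXiv:1609.09494.

[10] J. E. Moussa, "Minimax separation of the Cauchy kernel," arXiv:1909.06911.

[11] L. P. Hansen, "Large sample properties of generalized method of moments estimators," *Econometrica*, vol. 50, 1982.

[12] E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, 1966.

[13] R. M. Foster, "A reactance theorem," *Bell Syst. Tech. J.*, vol. 3, 1924.

[14] S. Karlin, *Total Positivity*, vol. I, Stanford University Press, 1968.

[15] A. Pinkus, *n-Widths in Approximation Theory*, Springer, 1985.

[16] F. W. J. Olver et al., eds., *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
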